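\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\epst}{\widetilde{\varepsilon}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\Ubar}{\overline{U}}
\newcommand{\opt}{\upsilon^\star}

\begin{document}
\begin{frontmatter}

\title{Instance-wise and worst-case iteration bounds for inexact
column-and-constraint generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The inexact column-and-constraint generation (i-C\&CG) method for
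two-stage robust optimization is known to terminate finitely. We show that it
can generate exponentially many scenarios when a single one suffices, and we
remove this defect by adding $k$ randomly selected scenarios per iteration. If
$\kappa$ of the $N$ candidate scenarios suffice for the instance, then
$O(\kappa\log N\log M)$ iterations are enough for $k=1$, and $O(\kappa\log N)$
for $k$ of order $\log M$. Here $\log M=O(n+\log N)$ for $n$ binary first-stage
variables. The trade-off between $k$ and the number of iterations is optimal,
up to a constant factor, among methods that access the first-stage feasible set
only through a master solver. For the original method, we find the exact
parameter condition for termination and the sharp worst-case order
$\varepsilon^{-(l-1)/2}$ for compact uncertainty sets in $\R^l$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Two-stage robust optimization (RO) seeks a first-stage decision of least
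worst-case cost when a recourse decision can be taken after the uncertain
parameters are observed. Its standard exact algorithm is the
column-and-constraint generation (C\&CG) method of Zeng and Zhao \cite{ZZ}. A
master problem over finitely many scenarios proposes a decision, and a
subproblem answers with a worst-case scenario. Because the master is often a
hard mixed-integer program, Tsang, Shehadeh and Curtis \cite{TSC} introduced the
inexact C\&CG (i-C\&CG) method. It solves the master only to a relative gap and
repairs the lower bound by backtracking. Their main theorem gives finite
termination when the uncertainty set is finite or a polytope and
$\epst<\varepsilon/(1+\varepsilon)$, where $\varepsilon$ is the target gap and
$\epst$ is the backtracking tolerance. The proof allows every extreme point of
the uncertainty set to be generated.

Several related guarantees are available. Bertsimas and Shtern \cite{BS} treat
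compact uncertainty sets with exact master solves, and Mutapcic and Boyd
\cite{MB} give a packing bound for the cutting-set method that is exponential in
the number of decision variables. Goerigk et al.\ \cite{GHKST} allow inexact
master and second-stage solves over a finite set and prove termination. Xu and
Jiang \cite{XJ} obtain polynomial rates for a first-order method when the first
stage is convex, and a probabilistic optimality certificate when it is
mixed-integer. Other work uses learning to pick a few good scenarios in advance
\cite{GK,Lin}. C\&CG is attractive because few scenarios often suffice. However,
we know of no result that bounds the iterations of a C\&CG method by the number
of scenarios that the given instance needs.

In this paper, we prove such a bound for a reweighted i-C\&CG method, which
contains the method of \cite{TSC} as a special case. Our main result,
Theorem~\ref{thm:main}, strengthens the theorem of \cite{TSC} in two ways. First,
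termination holds for every compact uncertainty set in $\R^l$ whenever
$\epst<\varepsilon$, after $O(\epst^{\,-(l-1)/2})$ iterations, and only
logarithmically many of these are backtracking steps. Both the condition and the
exponent are sharp. Second, suppose that each scenario-adding step also adds $k$
scenarios chosen by our rule. Then, with high probability, the number of such
steps is
\[
 O\Big(\kappa+\frac{\kappa\log N}{\log(1+k/\log M)}\Big).
\]
Here $N$ is the number of candidate scenarios, $M$ counts the subsets of them
that a first-stage decision can violate, and $\kappa$ is the least number of
scenarios that suffices for the instance. The method does not need to know
$\kappa$, never lists the candidates, and assumes nothing about the structure of
the first-stage set. Theorem~\ref{thm:lower} gives a matching lower bound.

Our arguments draw on several sources. Multiplicative reweighting of constraints
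is due to Clarkson \cite{Cl}, and it was used for hitting sets by Br\"onnimann and
Goodrich \cite{BG} and with large weight factors by Assadi et al.\ \cite{AKZ}.
Clarkson's bounds involve the combinatorial dimension, which can be exponential
for a binary first stage. The product of logarithms for $k=1$ is the one known
from online set cover \cite{AAABN,BD}, whose link with implicit hitting sets is
noted in \cite{CKMV}. Sampling by pairwise independent priorities goes back to
\cite{CW,BCFM}, and hashing is used to find small certificates in \cite{Cai}. The
square-root packing argument comes from polytope approximation \cite{Du,BI,Ka}.
Lower bounds for online set cover \cite{AAABN,DN,Le} concern the total size of a
solution. Ours concerns the number of master solves for a given $k$, in a
different model in which the solver reacts to the scenarios.

The paper proceeds as follows. Section~\ref{sec:problem} fixes the problem, and
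Section~\ref{sec:iccg} recalls the i-C\&CG method and defines $\kappa$.
Section~\ref{sec:new} presents the reweighted method and its analysis.
Section~\ref{sec:lower} contains the lower bounds. All results are theoretical,
and we report no computational experiments.

\section{Two-stage RO Problem and Assumptions}\label{sec:problem}

The problem is
\begin{equation}\label{eq:RO}
 \opt=\min_{x\in\calX}\ \max_{\xi\in\Xi} f(x,\xi),\qquad
 f(x,\xi)=c^\top x+Q(x,\xi),
\end{equation}
where $\calX\subseteq\R^n$ is arbitrary, $\Xi\subseteq\R^l$, $h\in\R^r$, and
\[
 Q(x,\xi)=\min\{q^\top y\mid y\in\R^m_+,\ Tx+Wy+C\xi\ge h\}.
\]
We keep three assumptions of \cite{TSC}: the recourse problem is feasible on
$\calX\times\Xi$, problem \eqref{eq:RO} has an optimal solution, and $f\ge K>0$
on $\calX\times\Xi$. The set $\Xi$ need only be nonempty and compact, and $R$
denotes the radius of a Euclidean ball containing it. As in \cite{TSC}, an oracle
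solves the subproblem $\max_{\xi\in\Xi}f(x,\xi)$ and returns a vertex when $\Xi$
is a polytope.

For a finite set $\calS\subseteq\Xi$, write
\[
 F(x)=\max_{\xi\in\Xi}f(x,\xi),\qquad
 F_\calS(x)=\max_{\xi\in\calS}f(x,\xi),\qquad
 \upsilon(\calS)=\inf_{x\in\calX}F_\calS(x),
\]
with $F_\emptyset=0$. Let $\Pi$ be the vertex set of
$\{\pi\ge0\mid W^\top\pi\le q\}$, so that $|\Pi|\le2^{m+r}$. By duality,
\begin{equation}\label{eq:dual}
 f(x,\xi)=c^\top x+\max_{\pi\in\Pi}\pi^\top(h-Tx-C\xi)
 \quad\text{on }\calX\times\Xi .
\end{equation}
Hence $f(x,\cdot)$ is Lipschitz with constant $G=\max_{\pi\in\Pi}\|C^\top\pi\|_2$.

Fix a tolerance $\epst\in(0,1)$. A \emph{pool} is a finite set
$\Xi_0\subseteq\Xi$ with $F_{\Xi_0}>(1-\epst)F$ on $\calX$, and we put
$N=|\Xi_0|$. If $\Xi$ is finite we take $\Xi_0=\Xi$, and if $\Xi$ is a polytope
we take its vertices. Otherwise a net of mesh $\epst K/(2G)$ will do, and it can
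be chosen with $\ln N\le l\ln(1+4GR/(\epst K))$. Members of the pool carry
distinct labels $z(\xi)\in\{0,1\}^p$.

Finally, let $M$ be any upper bound on the size of the family
\[
 \calV=\big\{\{\xi\in\Xi_0\mid f(x,\xi)>u\}\ \big|\ x\in\calX,\ u\in\R\big\}.
\]
If $\calX\subseteq\{0,1\}^n$, we may take $M=2^n(N+1)$. For any $\calX$ we may
take $M=(2^{m+r}N+1)^{n+1}$. Indeed, by \eqref{eq:dual}, a member of $\calV$ is
determined by which of $N|\Pi|$ affine functions of $(x,u)$ are positive, and $j$
affine functions on $\R^{n+1}$ have at most
$\sum_{i\le n+1}\binom ji\le(j+1)^{n+1}$ such patterns. Thus $\ln M$ is always
polynomial in $n$, $m$, $r$ and $\ln N$.

\section{The i-C\&CG Method and Sufficient Scenario Sets}\label{sec:iccg}

Given a scenario set $\calS$ and a level $\Lbar\ge0$, the i-C\&CG method solves
the master problem
\begin{equation}\label{eq:MP}
 \min_{x\in\calX,\,\delta}\ \big\{c^\top x+\delta\ \big|\
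 \delta\ge Q(x,\xi)\ \ \forall\xi\in\calS,\ \ c^\top x+\delta\ge\Lbar\big\}
\end{equation}
to a relative gap, and raises $\Lbar$ to the value $U$ of the solution found.
This level may overshoot $\opt$, so a valid lower bound $\Lambda$ is stored
separately (it is called $L^\ell$ in \cite{TSC}). If $U$ is within a relative
distance $\epst$ of the best upper bound, an \emph{exploitation} step resets
$\Lbar$ to $\Lambda$ and tightens the gap. Otherwise an \emph{exploration} step
adds a worst-case scenario to $\calS$.

We now define the benchmark for the number of exploration steps. Fix
$\gamma\in(0,1]$ and read $\opt/0$ as $+\infty$. A set $\calS\subseteq\Xi_0$ is
\emph{sufficient} if
\begin{equation}\label{eq:suff}
 F_\calS(x)>\min\Big\{(1-\epst)F(x),\ \frac{\opt}{1-\gamma}\Big\}
 \qquad\text{for all }x\in\calX .
\end{equation}
In words, each decision is either evaluated accurately by $\calS$ or shown by
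$\calS$ to be uncompetitive. The pool is sufficient, and $\kappa$ denotes the
least size of a sufficient set. Decreasing $\gamma$ can only decrease $\kappa$.

Consider a user who knows the instance, chooses $\calS$ from the pool in advance,
and solves one master problem to a gap $\gamma'$. Proposition~\ref{prop:bench}
shows that this user needs at least $\kappa$ scenarios to be sure of certifying a
gap below $\epst$ (see \ref{app:basic} for the proof).

\begin{prop}\label{prop:bench}
Let $1-\gamma'=(1-\gamma)(1-\epst)$ and $\emptyset\ne\calS\subseteq\Xi_0$. Suppose
that $\upsilon(\calS)>(1-\epst)F(x)$ for every $x\in\calX$ with
$(1-\gamma')F_\calS(x)\le\upsilon(\calS)$. Then $\calS$ is sufficient.
\end{prop}

\section{Reweighted i-C\&CG Method}\label{sec:new}

We state the method in Section~\ref{sec:method}, analyze it in
Section~\ref{sec:theory}, and discuss special cases and implementation in
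Section~\ref{sec:variants}.

\subsection{The method}\label{sec:method}

Algorithm~\ref{alg} makes two additions to the i-C\&CG method. Step 3 also
backtracks when $\Lambda$ lags behind $U$ by more than a fraction $\gamma$. Step 4
adds $k$ further scenarios that cut off the current solution, preferring those
that would also have cut off many earlier solutions. The solvers may choose their
answers in any admissible way based on the past, including past random draws.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Parameters:} $0<\epst<\varepsilon\le1$, $\gamma\in(0,1]$,
$\alpha,\beta\in(0,1)$, an integer $k\ge0$, a prime $P\ge8N$, and
$\eta=k/(32\ln(M/\beta))$.\;
\textbf{Initialization:} $\Lbar\gets0$, $\Lambda\gets0$, $\Ubar\gets\infty$,
$\tau\gets1$, $\calS\gets\emptyset$, and $w\equiv1$ on $\Xi_0$.\;
\textbf{1. Master problem.} Find a feasible point $(x,\delta)$ of \eqref{eq:MP},
with value $U$, and a lower bound $L\ge\Lbar$ on the optimal value of
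\eqref{eq:MP}, such that $L\ge(1-\tau)U$. If $L>\Lbar$, set $\Lambda\gets L$. Then
set $\Lbar\gets U$.\;
\textbf{2. Subproblem.} Find $\xi^\star\in\Xi$ with $f(x,\xi^\star)=F(x)$. If
$F(x)<\Ubar$, set $\Ubar\gets F(x)$ and $\widehat x\gets x$.\;
\textbf{3. Optimality test and backtracking.} If $\Lambda>(1-\varepsilon)\Ubar$,
return $\widehat x$.\;
\quad\emph{Exploitation:} if $U>(1-\epst)\Ubar$ or $\Lambda<(1-\gamma)U$, set
$\Lbar\gets\Lambda$ and $\tau\gets\alpha\tau$, and go to step 1.\;
\quad\emph{Exploration:} otherwise, go to step 4.\;
\textbf{4. Scenario selection.} Let $V=\{\xi\in\Xi_0\mid f(x,\xi)>U\}$.\;
\quad\textbf{4.1.} Add $\xi^\star$ to $\calS$.\;
\quad\textbf{4.2.} Repeat $k$ times, independently: draw $(a,a_0)$ uniformly from
$\mathbb Z_P^{p+1}$, let $\varphi(\xi)=1+((a^\top z(\xi)+a_0)\bmod P)$, and add to
$\calS$ any $\xi\in V$ that minimizes $\varphi/w$ over $V$ to within a factor 2.\;
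\quad\textbf{4.3.} Multiply $w$ by $1+\eta$ on $V$, and go to step 1.\;
\caption{Reweighted i-C\&CG method}\label{alg}
\end{algorithm}

\begin{rem}\label{rem:special}
With $k=0$ and $\gamma=1$, every run of Algorithm~2 of \cite{TSC} is a run of
Algorithm~\ref{alg}. The tolerances there start below 1, and each exploitation
step multiplies all tolerances still to be used by $\alpha$. So they never exceed
our $\tau$. We return the incumbent $\widehat x$, because the last iterate need
not attain $\Ubar$.
\end{rem}

\subsection{Theoretical Properties}\label{sec:theory}

Proposition~\ref{prop:valid} restates what we need from the analysis in
\cite{TSC}. For completeness, it is proved in \ref{app:basic}.

\begin{prop}\label{prop:valid}
After step 1, we have $\Lambda\le\upsilon(\calS)\le\opt$. If this is the $i$th
master solve since the start or since the last exploitation step, then
$\Lambda\ge(1-\tau)^iU$.
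\end{prop}

Let $x_t,U_t,\xi_t,V_t,w_t$ be the values of $x,U,\xi^\star,V,w$ on entering the
$t$th exploration step, and write $w_t(A)=\sum_{\xi\in A}w_t(\xi)$. The next
result shows that backtracking turns exploration into a hitting set problem.

\begin{prop}\label{prop:hit}
We have $U_t\le(1-\epst)F(x_t)$. Moreover, $V_t$ belongs to $\calV$, contains no
scenario added to $\calS$ earlier, and meets every sufficient set. In particular,
$V_t\ne\emptyset$.
\end{prop}

\begin{proof}
Since exploitation was not chosen, $U_t\le(1-\epst)\Ubar\le(1-\epst)F(x_t)$ and
$(1-\gamma)U_t\le\Lambda\le\opt$. Thus $U_t$ is at most the right-hand side of
\eqref{eq:suff} at $x_t$, and every sufficient set contains a scenario with
$f(x_t,\xi)>U_t$. On the other hand, feasibility in \eqref{eq:MP} gives
$f(x_t,\xi)\le U_t$ for all $\xi\in\calS$.
\end{proof}

Next, we examine one draw in step 4.2. Call $\xi\in V_t$ \emph{forced} if
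$\varphi(\xi')/w_t(\xi')>2\varphi(\xi)/w_t(\xi)$ for all other $\xi'\in V_t$. At
most one scenario is forced, and a forced scenario must be selected.

\begin{prop}\label{prop:hash}
Condition on the past, and suppose that $w_t(V_t)\le2N$. In each draw, every
$\xi\in V_t$ is forced with probability at least $w_t(\xi)/(32N)$.
\end{prop}

\begin{proof}
For $\xi\ne\xi'$, the vectors $(z(\xi),1)$ and $(z(\xi'),1)$ are linearly
independent over $\mathbb Z_P$. Hence the values of $\varphi$ are uniform on
$\{1,\dots,P\}$ and pairwise independent. Let
$i_0=\lfloor w_t(\xi)P/(8N)\rfloor$. From $1\le w_t(\xi)\le2N$ and $P\ge8N$ we get
$w_t(\xi)P/(16N)\le i_0\le P$. Given $\varphi(\xi)=i\le i_0$, the probability that
$\xi$ is not forced is at most
\[
 \sum_{\xi'\in V_t\setminus\{\xi\}}\frac{2i\,w_t(\xi')}{w_t(\xi)P}
 \le\frac{w_t(V_t)}{4N}\le\frac12 .
\]
So $\xi$ is forced with probability at least $i_0/(2P)\ge w_t(\xi)/(32N)$.
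\end{proof}

The key property of the selection rule is that no scenario can cut off many of
the master solutions.

\begin{prop}\label{prop:spread}
Let $k\ge1$. With probability at least $1-\beta$, every $\xi\in\Xi_0$ lies in at
most $1+\ln(2N)/\ln(1+\eta)$ of the sets $V_1,V_2,\dots$
\end{prop}

\begin{proof}
Let $t^\ast$ be the first $t$ with $w_t(V_t)>2N$, and let $t^\ast=\infty$ if there
is none. Fix $A\in\calV$. Let $I_t$ be the indicator that no draw before the $t$th
exploration step selected a member of $A$, and put
\[
 Y_t=I_t\exp\Big(\frac{k\,(w_t(A)-|A|)}{32\eta N}\Big).
\]
We freeze this process at $t^\ast$, or when no further exploration step occurs.
Then $Y_1=1$.

Consider a step $t<t^\ast$, condition on everything before its draws, and let
$\theta=w_t(A\cap V_t)/(32N)$. By Proposition~\ref{prop:hash}, each draw forces a
member of $A$ with probability at least $\theta$. The draws are independent, so
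all $k$ of them miss $A$ with probability at most $(1-\theta)^k\le e^{-k\theta}$.
Step 4.3 increases $w(A)$ by $\eta\,w_t(A\cap V_t)$, so the exponent in $Y_t$
increases by exactly $k\theta$. Therefore $Y_t$ is a nonnegative supermartingale,
and it ever reaches $M/\beta$ with probability at most $\beta/M$. By a union
bound, with probability at least $1-\beta$ it stays below $M/\beta$ for all
$A\in\calV$.

On this event $t^\ast=\infty$. Otherwise, take $A=V_{t^\ast}$.
Proposition~\ref{prop:hit} gives $A\in\calV$ and $I_{t^\ast}=1$. Also
$w_{t^\ast}(A)-|A|>N$, so $Y_{t^\ast}>e^{k/(32\eta)}=M/\beta$, a contradiction.
Finally, if $\xi$ lies in $V_t$ and in $j$ earlier sets, then
$(1+\eta)^j=w_t(\xi)\le w_t(V_t)\le2N$, which bounds $j$ as claimed.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $0<\epst<\varepsilon\le1$ and $\mu=\min\{\gamma,\varepsilon-\epst\}$.
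Algorithm~\ref{alg} always terminates and returns $\widehat x$ with
$(1-\varepsilon)F(\widehat x)<\opt$. It solves at most
\[
 E+2+\log_{1/\alpha}\frac{E+1}{\mu}
\]
master problems, where the number $E$ of exploration steps satisfies the
following bounds.
\begin{itemize}
\item[(a)] For every $k\ge0$,
\[
 E\le1+2l\Big(1+2\sqrt{\frac{GR}{\epst\,\opt}}\Big)^{l-1}.
\]
If $\Xi$ is finite or a polytope, then also $E\le N$.
\item[(b)] For every $k\ge1$, with probability at least $1-\beta$,
\[
 E\le\kappa\Bigg(1+\frac{\ln(2N)}{\ln\big(1+k/(32\ln(M/\beta))\big)}\Bigg).
\]
\end{itemize}
\end{thm}

\begin{proof}
We first prove (a). By Proposition~\ref{prop:hit},
\begin{equation}\label{eq:sep}
 f(x_t,\xi_t)-f(x_t,\xi_s)\ge F(x_t)-U_t\ge\epst\,\opt\qquad(s<t).
\end{equation}
So the $\xi_t$ are distinct, which gives $E\le N$ when $\Xi$ is finite or a
polytope. For the other bound we may assume $E\ge3$ and center the ball containing
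$\Xi$ at the origin. Let $\pi_t$ attain the maximum in \eqref{eq:dual} at
$(x_t,\xi_t)$, and let $g_t=-C^\top\pi_t$. Then
\[
 g_t^\top(\xi_t-\xi)\ge f(x_t,\xi_t)-f(x_t,\xi)\ge0\qquad\text{for all }\xi\in\Xi .
\]
For $t\ge2$, \eqref{eq:sep} shows that $g_t\ne0$. Put $u_t=g_t/\|g_t\|_2$ and
$\Delta=\epst\,\opt/G$. For $2\le s<t$ we obtain
\[
 u_t^\top(\xi_t-\xi_s)\ge\Delta,\qquad u_s^\top(\xi_s-\xi_t)\ge0 .
\]
Choose $\sigma_t\ge R$ so that $b_t=\xi_t+\sigma_tu_t$ has norm $2R$. The
inequality $\|v+v'\|_2^2\ge4v^\top v'$ gives
\[
 \|b_t-b_s\|_2^2\ge4(\xi_t-\xi_s)^\top(\sigma_tu_t-\sigma_su_s)\ge4R\Delta .
\]
Hence the unit vectors $b_t/(2R)$, $t\ge2$, are at mutual distance at least
$\rho=\sqrt{\Delta/R}$, and in particular $\rho\le2$. The open balls of radius
$\rho/2$ around them are disjoint and lie between the spheres of radii
$1\pm\rho/2$. Comparing volumes,
\[
 E-1\le\frac{(1+\rho/2)^l-(1-\rho/2)^l}{(\rho/2)^l}\le2l\,(1+2/\rho)^{l-1}.
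\]

For (b), fix a sufficient set of size $\kappa$. By Proposition~\ref{prop:hit},
each $V_t$ contains one of its members. By Proposition~\ref{prop:spread}, with
probability at least $1-\beta$, each member lies in at most
$1+\ln(2N)/\ln(1+\eta)$ of the $V_t$. This proves (b).

It remains to count exploitation steps. At such a step the optimality test has
failed, so $\Lambda\le(1-\varepsilon)\Ubar$. If $U>(1-\epst)\Ubar$, it follows that
\[
 \Lambda\le\frac{1-\varepsilon}{1-\epst}\,U\le\big(1-(\varepsilon-\epst)\big)U .
\]
Otherwise $\Lambda<(1-\gamma)U$. In both cases $U>0$ and $\Lambda\le(1-\mu)U$. At
most $E+1$ master problems have been solved since the start or the previous
exploitation step, so Proposition~\ref{prop:valid} gives
\[
 1-(E+1)\tau\le(1-\tau)^{E+1}\le\Lambda/U\le1-\mu .
\]
Thus $\tau\ge\mu/(E+1)$. The $j$th exploitation step is entered with
$\tau=\alpha^{j-1}$, so there are at most $1+\log_{1/\alpha}((E+1)/\mu)$ of them.
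Every master solve is followed by exploration, exploitation or termination, which
gives the stated total. At termination,
$(1-\varepsilon)F(\widehat x)<\Lambda\le\opt$.
\end{proof}

\subsection{Special Cases and Implementation}\label{sec:variants}

By Remark~\ref{rem:special}, Theorem~\ref{thm:main}(a) applies to the unmodified
i-C\&CG method, and so it contains the main theorem of \cite{TSC}. For
$\beta\le1/2$, two cases of part (b) are
\begin{align*}
 k&=1: & E&\le\kappa\big(1+32\log_2(2N)\ln(M/\beta)\big),\\
 k&=\lceil32\ln(M/\beta)\rceil: & E&\le\kappa\,(2+\log_2N).
\end{align*}
If $\Xi$ is finite or a polytope and $\beta=1/N$, then the bound in (b) holds in
expectation after adding 1. Part (b) uses the linear recourse structure only to
bound $M$. When $\calX$ and $\Xi$ are finite, it therefore holds for
mixed-integer recourse as well.

Neither the pool nor the weights have to be stored. At the $t$th exploration step,
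$w_t(\xi)=(1+\eta)^j$, where $j$ counts the indices $s<t$ with
$f(x_s,\xi)>U_s$. Each such inequality is witnessed by a dual feasible vector, as
in the usual reformulation of the subproblem. Suppose that the pool is an affine
image of the binary points $z$ of a polyhedron, as for boxes and for budgeted sets
with an integer budget. Then a draw in step 4.2 is one optimization problem, made
of $t$ copies of the subproblem that share $z$ and one integer variable for the
reduction modulo $P$. This problem is larger than the subproblem, but it needs to
be solved only to within a factor 2. Our bounds count such problems and do not
measure the time needed to solve them.

\begin{rem}
The number $\kappa$ can be far below $N$. Let $\calX$ be a polytope, let $\Xi$ be
finite or a polytope, and let $x^\star$ be the unique optimal solution. By
\eqref{eq:dual}, $\{x\in\calX\mid F(x)\le\opt\}=\{x^\star\}$ is an intersection of
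finitely many halfspaces. By Steinitz's theorem, at most $2n$ of them already
intersect in $\{x^\star\}$. Let $\calS$ consist of the scenarios that these
involve and a worst-case scenario for $x^\star$ from the pool. The compact set
$\{x\in\calX\mid F_\calS(x)\le(1-\epst)F(x)\}$ excludes $x^\star$, so
$F_\calS>\opt$ on it. Hence $\kappa\le2n+1$ for all small $\gamma$. The only cost
of a small $\gamma$ in Theorem~\ref{thm:main} is the additive term
$\log_{1/\alpha}(1/\mu)$.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

\subsection{Instances for the i-C\&CG method}

In the following examples $c=0$ and $\varepsilon\le1/2$. Each function $f$ is the
value of a linear recourse problem, obtained by the usual linearization of maxima
and absolute values.

\begin{example}[The condition $\epst<\varepsilon$ is necessary]
Let $\varepsilon\le\epst<1$, $k=0$, $\calX=\Xi=\{0,1\}$ and
$f(x,\xi)=1-\varepsilon+\varepsilon|x-\xi|$. Suppose that the first master solve
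returns $x=0$ and $U=0$. Then $\Ubar=1$ and the scenario $\xi=1$ is added. From
then on, the solver may always return $x=1$, $L=1-\varepsilon$, and a value $U$
slightly above $L$ and within the current gap. The optimality test fails and
$U>(1-\epst)\Ubar$, so exploitation repeats forever.
\end{example}

\begin{example}[The exponent in Theorem~\ref{thm:main}(a) is sharp]
Let $u_1,\dots,u_n$ be a maximal set of unit vectors in $\R^l$ at mutual distance
at least $4\sqrt\varepsilon$. By maximality, $n\ge c_l\,\varepsilon^{-(l-1)/2}$
for a constant $c_l>0$. Let $\Xi$ be their convex hull, let
$\calX=\{e_1,\dots,e_n\}$, and let
\[
 f(x,\xi)=\max\Big\{1,\ \max_i\big[2\varepsilon+u_i^\top\xi-2(1-x_i)\big]\Big\}.
\]
Then $G=R=1$, $f(e_i,\xi)=\max\{1,2\varepsilon+u_i^\top\xi\}$ and
$\opt=1+2\varepsilon$. If $f(e_i,\xi)>1$, then
$\|u_i-\xi\|_2^2\le2-2u_i^\top\xi<4\varepsilon$, and this holds for at most one
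$i$. So $\upsilon(\calS)\le1\le(1-\varepsilon)\opt$ whenever $|\calS|<n$. By
Proposition~\ref{prop:valid}, every run with $k=0$ has $E\ge n$. This matches
Theorem~\ref{thm:main}(a) for fixed $l$ and $\epst=\varepsilon/2$.
\end{example}

\begin{example}[An exponential separation]
Let $\calX=\{0,1\}^{d+1}$ and $\Xi=[0,1]^{d+1}$, with coordinates $0,\dots,d$, and
let
\[
 f(x,\xi)=\max\Big\{1,\ 2x_0-\epst\xi_0,\ (4-2\epst)(\xi_0-x_0),\
 4\Big(\sum_{i=1}^d|x_i-\xi_i|-d+1-\xi_0-x_0\Big)\Big\}.
\]
The recourse problem has $O(d)$ variables and constraints. Consider a vertex
$\xi$. If $x_0=1$, then $f=2-\epst\xi_0$. If $x_0=0$ and $\xi_0=1$, then
$f=4-2\epst$. If $x_0=\xi_0=0$, then $f=4$ when $\xi_i=1-x_i$ for all $i\ge1$, and
$f=1$ otherwise.

Thus $\opt=2$, and any vertex with $\xi_0=1$ is sufficient by itself, so
$\kappa=1$ for every $\gamma$. Yet every worst-case vertex has $\xi_0=0$. For
$k=0$, we therefore have $\upsilon(\calS)\le1$ until all $2^d$ such vertices have
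been added. Every run of the i-C\&CG method has $E\ge2^d$. In contrast,
Theorem~\ref{thm:main}(b) with $\beta=1/N$ gives $\E[E]=O(d^2)$ for $k=1$ and
$\E[E]=O(d)$ for $k=d$.
\end{example}

\subsection{Arbitrary selection rules}

A \emph{$k$-scenario method} is a randomized procedure of the following kind. It
knows $\Xi$ and the function $f$ on $\{0,1\}^n\times\Xi$, and it has unlimited
computing power. It learns about $\calX\subseteq\{0,1\}^n$ only by calling a
solver for \eqref{eq:MP}. Before each call it may generate up to $k$ new
scenarios. The call may use any subset of the scenarios generated so far and any
$\Lbar\ge0$. Algorithm~\ref{alg} is a $(k+1)$-scenario method.

Let $J$ be the index of the first call that returns a point with $F(x)<2\opt$,
with $J=\infty$ if there is none. Theorem~\ref{thm:lower} is proved in
\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $k\ge1$, $d\ge16$ and $1\le\kappa_0\le2^d$ be integers, and let $B$ be a power
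of 2 with $d\le B\le2^{d/2}$. For every $k$-scenario method, there are an instance
of \eqref{eq:RO} and an exact master solver such that $n=17B$,
$N=|\Xi|=\kappa_02^d$, $\kappa\le\kappa_0$ for all $\epst$ and $\gamma$, and
\[
 \E[J]\ge\kappa_0\Big(\frac{d}{192\log_2(1+k/B)}-1\Big).
\]
\end{thm}

To compare, take $M=2^n(N+1)$ and $\beta=1/N$ on instances of this size. Then
$\ln(M/\beta)\le16B$, and concavity gives $\ln(1+\eta)\ge\ln(1+k/B)/512$.
Theorem~\ref{thm:main} yields
\[
 \E[E]\le1+\kappa_0\Big(1+\frac{512(2d+1)}{\log_2(1+k/B)}\Big).
\]
The two bounds agree up to an absolute constant whenever
$\log_2(1+k/B)\le d/384$. This range runs from $k=1$ to a fixed power of $N$ when
$d$ is large. Throughout it, no rule for choosing scenarios improves on
Theorem~\ref{thm:main}(b) by more than a constant factor.

\appendix

\section{Proofs of Propositions \ref{prop:bench} and \ref{prop:valid}}
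\label{app:basic}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Since $\upsilon(\calS)\ge K>0$ and $\gamma'>0$, some $x$ satisfies
$(1-\gamma')F_\calS(x)\le\upsilon(\calS)$. The hypothesis then gives
$\upsilon(\calS)>(1-\epst)\opt$. Now take any $x$ with
$F_\calS(x)\le\opt/(1-\gamma)$. Then
$(1-\gamma')F_\calS(x)\le(1-\epst)\opt<\upsilon(\calS)$. Applying the hypothesis
to this $x$ yields $F_\calS(x)\ge\upsilon(\calS)>(1-\epst)F(x)$, which proves
\eqref{eq:suff}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
The optimal value of \eqref{eq:MP} is $\max\{\Lbar,\upsilon(\calS)\}$, so
$L>\Lbar$ implies $L\le\upsilon(\calS)$. As $\Lambda$ starts at 0 and $\calS$ only
grows, the first claim follows.

For the second, we show by induction that $\Lambda\ge(1-\tau)^{i-1}\Lbar$ before
the $i$th solve. This holds for $i=1$, when $\Lbar=\Lambda$. If the solve gives
$L>\Lbar$, then $\Lambda=L\ge(1-\tau)U$. Otherwise $L=\Lbar$, and
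$\Lambda\ge(1-\tau)^{i-1}L\ge(1-\tau)^iU$. In both cases $\Lambda\ge(1-\tau)^iU$,
and step 1 then sets $\Lbar=U$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We hide $\kappa_0$ scenarios, each at a leaf of its own binary tree. The solver
keeps $B$ equally likely subtrees alive, and it discards half of them whenever
their description becomes too long to fit in a first-stage vector.

\paragraph{The instances}
A \emph{configuration} is a set $A$ of $B$ finite binary strings, none of which is
a prefix of another. A string counts as a prefix of itself. Let $s(A)$ be the
number of strings of length between 1 and $d$ that are prefixes of members of $A$.
Let $V(A)$ be the set of strings in $\{0,1\}^d$ that have a prefix in $A$, and put
$\mathcal C=\{V(A)\mid s(A)\le5B\}$.

The set $V(A)$ is determined by the tree of prefixes of length at most $d$, with
the members of $A$ marked. This tree has $s(A)+1$ nodes, and a depth-first
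traversal describes it with three bits per node (left child, right child, mark).
Hence $|\mathcal C|\le8^{5B+1}$.

Let $\Xi=\{1,\dots,\kappa_0\}\times\{0,1\}^d$, and call the first component the
\emph{group} of a scenario. The first-stage points are a point $x^\circ$ and the
pairs $(i,V)$ with $1\le i\le\kappa_0$ and $V\in\mathcal C$. There are at most
$2^{17B}$ of them, so we encode them in $\{0,1\}^{17B}$. Set
\[
 f(x^\circ,\cdot)=2,\qquad
 f\big((i,V),(i',\zeta)\big)=
 \begin{cases}4&\text{if }i'=i\text{ and }\zeta\in V,\\ 1&\text{otherwise,}\end{cases}
\]
and set $f=4$ on unused codes. To put this in the form \eqref{eq:RO}, encode
scenarios in binary, take $c=0$, and let $Q(x,\xi)$ be the least $y\ge0$ with
\[
 y\ge f(x',\xi')-3\operatorname{dist}\big((x,\xi),(x',\xi')\big)
 \qquad\text{for all }(x',\xi')\in\{0,1\}^n\times\Xi .
\]
The Hamming distance to a fixed binary vector is affine on binary vectors, so this
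is a linear recourse problem, and its value is $f(x,\xi)$.

Draw independent uniform infinite binary strings $Z_1,\dots,Z_{\kappa_0}$, and let
$\zeta_i$ consist of the first $d$ bits of $Z_i$. Define
\[
 \calX=\{x^\circ\}\cup\{(i,V)\mid\zeta_i\in V\}.
\]
Then $\opt=F(x^\circ)=2$, and $F=4$ elsewhere on $\calX$. The set $\calS$ of the
$\kappa_0$ scenarios $(i,\zeta_i)$ has $F_\calS=F$ on $\calX$, so
$\kappa\le\kappa_0$.

\paragraph{The solver}
The solver opens the groups one after another. For the open group $i$, it keeps a
configuration $A$, initially all strings of length $\log_2B$. Exactly one member
$v^\ast$ of $A$ is a prefix of $Z_i$. There are two kinds of move.
\begin{itemize}
\item \emph{Shrink.} Take the $b$ scenarios of group $i$ generated since the
previous shrink move for this group, or since the start if there was none. Extend
each $v\in A$ to an infinite string $Z_v$, using $Z_{v^\ast}=Z_i$ and fresh
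uniform bits for the others. Replace $v$ by the shortest prefix of $Z_v$ that has
length at least $|v|$ and is not a prefix of any of these $b$ scenarios. The
\emph{work} of the move is $\log_2(1+b/B)$.
\item \emph{Halve.} Sort $A$ lexicographically and keep the first or last $B/2$
members, whichever half contains $v^\ast$. Replace each kept string $v$ by $v0$
and $v1$.
\end{itemize}
At a call, the solver makes one shrink move and then halves as long as $s(A)>5B$.
If $|v^\ast|$ exceeds $d$ after some move, it closes the group and starts this
procedure on the next group within the same call. Each halving lengthens $v^\ast$,
so the procedure is finite. If it ends with group $i$ open, the solver returns
$(i,V(A))$ with the least feasible $\delta$. Once all groups are closed, it
returns any optimal solution.

These answers are exact. Indeed, $s(A)\le5B$ and $|v^\ast|\le d$ give
$(i,V(A))\in\calX$. Both moves only extend or discard strings, so $V(A)$ contains
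no generated scenario of group $i$. Hence $f((i,V(A)),\cdot)$ takes the least
possible value 1 on all generated scenarios. The reported objective value depends
only on the call.

Let $J'\le J$ be the call in which the last group is closed. We may assume that
$J<\infty$ almost surely. Let $\omega_i$ be the total work of the shrink moves for
group $i$. We claim that
\begin{equation}\label{eq:work}
 \mathbb P(\omega_i>d/48)\ge1/4 .
\end{equation}

\paragraph{Proof of \eqref{eq:work}}
Consider an auxiliary run in which group $i$, once opened, is never closed, and
the solver keeps answering $(i,V(A))$ whether or not this point lies in $\calX$.
Where the method's behavior is undefined, let it make further calls in any fixed
way. This run agrees with the real one until the real one closes group $i$. Let
$\calH$ consist of the method's random bits, all randomness used for earlier
groups, and the configurations of group $i$ so far. The next move, including its
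scenarios, is determined by $\calH$.

The following invariant holds: given $\calH$, the string $v^\ast$ is uniform on
$A$, and the later bits of $Z_i$ are uniform. It holds initially, because $Z_i$
has not yet been used. In a shrink move, the $Z_v$ are therefore independent
uniform extensions, and they are independent of $v^\ast$. Each new string is found
by reading $Z_v$ up to a stopping time, so the invariant is preserved. A halve
move reveals only the half containing $v^\ast$, and the next bit of $Z_i$ is
uniform, so it too preserves the invariant. In particular,
\[
 \E[\,|v^\ast|\mid\calH\,]\le\Phi:=\frac1B\Big(s(A)+\sum_{v\in A}|v|\Big).
\]
Initially $s(A)=2B-2$, so $\Phi\le2+d/2$.

Consider a shrink move, and let $b_v$ of its scenarios have prefix $v$. Then
$\sum_vb_v\le b$. For $j\ge0$, the length of $v$ grows by more than $j$ with
probability at most $\min\{1,b_v2^{-j}\}$. The expected growth is thus 0 if
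$b_v=0$, and at most $3+\log_2b_v\le3\log_2(1+b_v)$ otherwise. The increase in
$s(A)$ is at most the total growth in length. By concavity, the expected increase
in $\Phi$ is at most
\[
 \frac6B\sum_{v\in A}\log_2(1+b_v)\le6\log_2(1+b/B),
\]
which is six times the work.

Consider a halve move, so that $s(A)>5B$. Each of the halves $A_1,A_2$ is kept with
probability $1/2$, so $\sum_v|v|$ increases by $B$ in expectation. Strings with a
given prefix are consecutive in lexicographic order. A prefix shared by the two
halves is therefore a prefix of the last member of $A_1$, and
$s(A_1)+s(A_2)\le s(A)+d$. Splitting the kept strings adds at most $B$ prefixes.
Since $d\le B$, the expected change in $s(A)$ is at most
\[
 \frac{s(A)+d}{2}+B-s(A)\le-B .
\]
So $\Phi$ does not increase in expectation.

Stop the auxiliary run just before the first shrink move that would raise the
total work above $d/48$. This decision is determined by $\calH$. After any fixed
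number of moves of the stopped run,
\[
 \E|v^\ast|\le\E\Phi\le2+\frac d2+\frac{6d}{48}\le\frac{3d}{4},
\]
where we used $d\ge16$. The length $|v^\ast|$ never decreases. By Markov's
inequality, with probability at least $1/4$ it remains at most $d$ throughout the
stopped run. On this event, the real run does not close group $i$ before the stop.
It closes that group almost surely, so it must make the move that raises the work
above $d/48$. This proves \eqref{eq:work}.

\paragraph{Conclusion}
There are at most $J'+\kappa_0$ shrink moves in all, and together they treat at
most $kJ'$ scenarios. By concavity,
\[
 \sum_i\omega_i\le(J'+\kappa_0)\log_2(1+k/B).
\]
By \eqref{eq:work}, the left-hand side has expectation at least $\kappa_0d/192$.
Since $J\ge J'$, the stated bound on $\E[J]$ holds on average over the $Z_i$ and
the solver's random bits. It therefore holds for some fixed choice of them, which
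gives one instance and one deterministic exact solver. \qed

\end{document}
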